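# Richer Messages Do Not Improve the Worst-Case Rate of High-Dimensional Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** By exchanging curvature, Newton-Raphson Consensus minimizes a sum of quadratic costs with one run of average consensus, whatever the condition number $\kappa$. We prove that for general smooth strongly convex costs, in high dimension $d$, no protocol retains this advantage in the worst case. The agents may perform unlimited computation and exchange arbitrary messages, $B$ bits in total. For an even number of agents with convex costs, the best possible rate per round is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, up to an arbitrarily small loss in the exponent. This holds once $d$ exceeds a multiple of $\kappa^{3/2}\ln\kappa\,\ln(\kappa B)$, and a classical method attains the rate by averaging one vector per round. The lower bound extends to every fixed asynchronous schedule. If only the global cost is required to be convex, then for large $\kappa$ and polynomially many agents, order $\sqrt\kappa\ln(1/\varepsilon)$ rounds are needed for accuracy $\varepsilon$ already when $d$ exceeds $\kappa$ by logarithmic factors. In that setting every protocol with polynomial communication needs $\sqrt d$ rounds, up to a logarithmic factor.

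*Keywords:* second order methods, distributed minimization, round complexity, lower bounds

## 1. INTRODUCTION

The running time of a distributed optimizer is often set by the number of times that information has to cross the network. A natural way to reduce this number is to put more into each message.

Newton-Raphson Consensus (NRC) does so by averaging local quadratic models (Zanella et al., 2012; Varagnolo et al., 2016; Bof et al., 2017). For quadratic costs, one run of average consensus then gives the exact minimizer, however large the condition number $\kappa$ is. Distributed Newton methods remain an active subject (Daneshmand et al., 2021; Agafonov et al., 2026; Hu et al., 2026). We ask how much of this advantage can survive for general costs, if the agents may exchange Hessians, higher derivatives or any other summary.

The known lower bounds fall into three groups, and none answers this question.

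*Bounds for restricted updates* show that order $\sqrt\kappa\ln(1/\varepsilon)$ rounds are needed when iterates are built from prescribed local operations (Arjevani and Shamir, 2015; Scaman et al., 2017). Their smooth hard instances are quadratic, so exchanging Hessians solves them with one consensus run.

*Oracle bounds* cover second derivatives (Arjevani et al., 2019) and polynomially many parallel queries. For nonsmooth costs in dimension $d$, the latter need about $d^{1/3}$ rounds (Nemirovski, 1994), and in fact about $d^{1/2}$ (Bubeck et al., 2019). These results treat the cost as a black box. An agent, however, knows its own cost and could broadcast the few vectors that define such an instance.

*Communication bounds* allow arbitrary messages, but mostly count bits (Tsitsiklis and Luo, 1987; Alistarh and Korhonen, 2020; Vempala et al., 2020; Ghadiri et al., 2024). They are polynomial in $d$, so they do not constrain the rounds of a protocol with a larger polynomial budget. Assadi et al. (2019b) trade rounds against bits for two-dimensional linear programs, which gives no growth in $d$.

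We prove round lower bounds that restrict neither the content of the messages nor the local computation. The bit budget enters only through its logarithm.

- For convex local costs in sufficiently high dimension, we identify the optimal linear rate, including the constant in the exponent (Thm. 5).
- The same rate bounds every fixed asynchronous schedule, when time is counted in alternations between two agents (Thm. 8).
- Zanella et al. (2012) point out that NRC needs, in principle, only the global cost to be convex. For this class, with polynomially many agents, the $\sqrt\kappa$ barrier persists until $\kappa$ is nearly $d$ (Thm. 9).

Several ingredients are borrowed. They are pointer chasing (Nisan and Wigderson, 1993), smooth convex interpolation (Taylor et al., 2017), the chain quadratic of Nesterov (2004), and the idea of hiding directions behind a radial function (Bubeck et al., 2019). The new steps are a reduction from pointer chasing that loses almost nothing in the rate, and a way to hide a chain from the agents who hold it.

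Sec. 2 states the problem and Sec. 3 fixes the notation. Secs. 4 and 5 treat convex local costs, in the synchronous and asynchronous cases. Sec. 6 treats nonconvex local costs, and Sec. 7 lists what remains open. The lower bounds are proved in the appendices.

## 2. PROBLEM FORMULATION

Each of $N$ agents knows a $C^\infty$ cost $f_i: \mathbb R^d\to\mathbb R$. The goal is to compute

$$x^*:=\arg\min_x\overline f(x),\qquad \overline f:=\frac1N\sum_{i=1}^N f_i. \tag{1}$$

We consider two classes of costs.

**Assumption 1.** (local convexity). $I\preceq\nabla^2f_i(x)\preceq\kappa I$ for all $i$ and $x$.

**Assumption 2.** (global convexity). $I\preceq\nabla^2\overline f(x)\preceq\kappa I$ for all $x$.

**Definition 3.** An *$(r,B)$-protocol* has $r$ rounds. In each round all agents simultaneously broadcast binary strings of prescribed lengths. An agent's string is an arbitrary function of its own cost, of all strings from earlier rounds, and of a shared random seed independent of the costs. The lengths sum to at most $B$ over the whole execution. At the end, a designated agent outputs an arbitrary function $\widehat x$ of its cost, the strings and the seed. Without loss of generality, $1\le r\le B$ and $B\ge2$.

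One round can simulate a synchronous step on any graph. It can also deliver the exact average of any finite-precision quantities available at its start, and thus replace a complete consensus run.

Define

$$\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad R^2:=\|x^*\|^2+\frac1{\kappa N}\sum_{i=1}^N\|\nabla f_i(x^*)\|^2. \tag{2}$$

Our benchmark is the Peaceman-Rachford method, a fully relaxed form of the Alternating Direction Method of Multipliers (ADMM).

---

**Algorithm 1** Peaceman-Rachford consensus

*(initialization)*

1: $z_i(0)=0$ for all $i$

*(main algorithm)*

2: **for** $t=1,2,\dots$ **do**

3: $\quad y_i(t)=2\arg\min_x\big\{f_i(x)+\frac{\sqrt\kappa}2\|x-z_i(t-1)\|^2\big\}-z_i(t-1)$

4: $\quad\widehat x(t)=\frac1N\sum_iy_i(t)$

5: $\quad z_i(t)=2\widehat x(t)-y_i(t)$

6: **end for**

---

The next result is known (Giselsson and Boyd, 2017). We include its proof to fix the normalization.

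**Theorem 4.** Under Ass. 1, Alg. 1 satisfies $\|\widehat x(r)-x^*\|\le\rho^rR$.

*Proof.* The Jacobian of line 3 is $(\sqrt\kappa I-H)(\sqrt\kappa I+H)^{-1}$, where $H$ is a Hessian of $f_i$. Its norm is at most $\rho$. Lines 4 and 5 form an orthogonal reflection. The fixed point $z_i^*=x^*+\nabla f_i(x^*)/\sqrt\kappa$ has average $x^*$ and root mean square norm $R$. Finally, $\widehat x(t)$ is the average of the $z_i(t)$. ∎

Rounding each $y_i(t)$ to accuracy $\zeta$ adds at most $\zeta/(1-\rho)$ to the error. Given a bound on $R$, logarithmically many bits per coordinate therefore suffice.

## 3. NOTATION

We write $[n]:=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and operator norms. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences.

A $C^1$ function $F$ has *curvature in* $[a,b]$ if both $F-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-F$ are convex.

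Mutual information $\mathrm I(\cdot\,;\cdot)$ and Kullback-Leibler divergence $\mathrm{KL}$ are measured in nats. We use the standard fact that, if $X_1,X_2,\dots$ are independent and $Y$ takes at most $\exp(h)$ values, then

$$\sum_l\mathrm I(X_l;Y)\le h. \tag{3}$$

## 4. CONVEX LOCAL COSTS: THE SYNCHRONOUS CASE

**Theorem 5.** (optimal rate). Let $N$ be even, $\kappa\ge2$, $\eta\in(0,1]$, and

$$d\ge C\,\eta^{-2}\kappa^{3/2}\ln(\kappa/\eta)\,\ln(\kappa B/\eta). \tag{4}$$

For every $(r,B)$-protocol there are costs satisfying Ass. 1, with $x^*\ne0$, such that with probability at least $3/4$

$$\|\widehat x-x^*\|\ge\tfrac14\,\rho^{(1+\eta)(r+1)}R. \tag{5}$$

To see where this comes from, consider two agents. Line 3 of Alg. 1 turns each cost into a contraction with factor $\rho$. Conversely, every such contraction on a finite set, acting between two orthogonal subspaces, comes from an admissible cost. On a set of almost equidistant points, an arbitrary lookup table becomes such a contraction after scaling by slightly less than $\rho$.

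Each agent can thus hold tables far too large to transmit. The minimizer records a walk that alternates between the tables of the two agents, and each round reveals only one further step.

**Corollary 6.** Under the hypotheses of Thm. 5, suppose a protocol achieves $\|\widehat x-x^*\|\le\varepsilon R$ with probability at least $1/2$ on all costs satisfying Ass. 1, where $\varepsilon<1/4$. Then

$$r+1\ge\frac{\ln(1/(4\varepsilon))}{(1+\eta)\ln(1/\rho)}. \tag{6}$$

This is immediate from (5). For comparison, Alg. 1 needs at most $\lceil\ln(1/\varepsilon)/\ln(1/\rho)\rceil$ rounds.

If $d\ge C\ln^2(dB)$, we may take $\eta=1$ and $\kappa=c\,(d/\ln^2(dB))^{2/3}$. Then even two convex agents need

$$r+1\ge c\left(\frac d{\ln^2(dB)}\right)^{1/3}\ln\frac1{4\varepsilon}. \tag{7}$$

**Remark 7.** For fixed $\kappa$ and $\eta$, condition (4) allows $B$ to be exponential in $d$. It therefore covers derivative tensors of any fixed order, at any polynomial precision. Some bound on the bits is necessary, since a single real number can encode a whole cost.

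The hard costs depend on $r$ and $B$, and we impose no uniform bound on their third derivatives. Thm. 5 is thus compatible with the fast local convergence of Newton methods on a fixed instance.

## 5. CONVEX LOCAL COSTS: ASYNCHRONOUS PROTOCOLS

A *schedule* lists the transmissions of an execution, with their senders, receivers, lengths, and times of sending and delivery. It is fixed independently of the costs and may be known to all agents. This covers symmetric gossip, broadcasts, delays and packet losses.

Each transmission, and the output of the designated agent, is an arbitrary function of that agent's cost, of what it has received, and of a shared seed.

A transmission *precedes* another if the sender of the second has already sent or received the first. We extend this relation by transitivity. The *alternation number* of two agents is the greatest length of a chain of transmissions, each preceding the next, that are sent by these two agents in turn.

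**Theorem 8.** (arbitrary schedules). Let $N\ge2$, $\kappa\ge2$, $\eta\in(0,1]$, $1\le r\le B$, $B\ge2$, and assume (4). Consider a schedule carrying at most $B$ bits, in which some two agents have alternation number at most $r$. For every protocol on this schedule there are strongly convex costs satisfying Ass. 2, with $x^*\ne0$, such that with probability at least $3/4$

$$\|\widehat x-x^*\|\ge\tfrac14\,\rho^{(1+\eta)(r+1)}\|x^*\|. \tag{8}$$

The theorem applies to finite-precision implementations of multidimensional asynchronous NRC, with any step size rule and any consensus acceleration.

On a graph of diameter $\Delta$, two agents at distance $\Delta$ alternate at most $\lceil t/\Delta\rceil$ times in $t$ synchronous steps. Hence, under (4) and for small $\varepsilon$, order $\Delta\sqrt\kappa\ln(1/\varepsilon)$ steps are necessary. This is the diameter bound of Scaman et al. (2017) without its black-box assumption.

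## 6. NONCONVEX LOCAL COSTS

Under Ass. 2, one average of gradients per round implements Nesterov's method on $\overline f$. This reaches error $\varepsilon\|x^*\|$ in $O(\sqrt\kappa\ln(\kappa/\varepsilon))$ rounds (Nesterov, 2004). For this class, the factor $\sqrt\kappa$ is necessary even when the dimension is barely larger than $\kappa$.

**Theorem 9.** (nearly linear dimension). Let $\kappa\ge100$, put $k:=r+1+\lceil\sqrt\kappa\rceil$, and assume

$$N\ge11\kappa k,\qquad d\ge C\sqrt\kappa\,k\ln(NB). \tag{9}$$

For every $(r,B)$-protocol there are costs satisfying Ass. 2, with $x^*\ne0$ and $\|\nabla^2f_i\|\le Ck\kappa^{3/2}$, such that with probability at least $3/4$

$$\|\widehat x-x^*\|\ge\tfrac14\Big(1-\frac5{\sqrt\kappa}\Big)^{r+2}\|x^*\|. \tag{10}$$

Here the global cost is essentially a chain with $k$ links. Each link is held by a group of agents, and each member also holds many decoys that it cannot tell from the true link. Averaging keeps the true links and attenuates the decoys. Since few decoys are active at any point, the average is convex.

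**Corollary 10.** Let $\kappa\ge1000$, $\varepsilon\le1/10$, $N\ge C\kappa^{3/2}\ln(1/\varepsilon)$ and $d\ge C\kappa\ln(1/\varepsilon)\ln(NB)$. Suppose a protocol achieves error at most $\varepsilon\|x^*\|$ with probability at least $1/2$ on all costs satisfying Ass. 2. Then

$$r>\tfrac1{100}\sqrt\kappa\,\ln(1/\varepsilon).$$

In particular, let $N\ge d^{3/2}$ and $d\ge C\ln(NB)$. For a suitable $\kappa\le d$, relative error $1/10$ requires

$$r\ge c\sqrt{d/\ln(NB)}. \tag{11}$$

Thus the $\sqrt d$ barrier found by Bubeck et al. (2019) for black-box queries also holds for agents who know their costs completely.

## 7. CONCLUSIONS AND FUTURE WORKS

Exchanging curvature defeats the classical quadratic lower bounds for distributed optimization, but their conclusion remains true. In high dimension, no content of the messages improves the worst-case rate of relaxed ADMM. A better global guarantee for a distributed Newton method must use additional structure, such as a bound on third derivatives, or a dimension that is small relative to $\kappa$.

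Some condition on the dimension is unavoidable, because cutting-plane methods need only $O(d\ln(\kappa/\varepsilon))$ rounds. We have not determined the exact threshold. In particular, we do not know whether the exponent $1/3$ in (7) can be raised to the exponent $1/2$ of (11). If it cannot, local convexity saves a polynomial number of rounds. It is also open whether (11) holds with a bounded number of agents.

## Appendix A. TWO REDUCTIONS

The proofs of Thms. 5 and 9 each construct a probability distribution on a finite family of instances. The costs in this family have Lipschitz gradients.

*Randomness.* We show that every deterministic protocol, with probability at least $3/4$, receives an admissible instance and makes a large error. Averaging over the seed then gives one admissible instance on which a randomized protocol makes a large error with probability at least $3/4$. If a protocol's rules are undefined on some inadmissible instance, we extend them arbitrarily.

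*Smoothness.* Convolve all costs with one smooth probability density supported in a ball of radius $\zeta$. This makes them $C^\infty$, preserves curvature bounds, and commutes with averaging. It changes gradients uniformly by $O(\zeta)$, so on admissible instances $x^*$ and $R$ converge as $\zeta\to0$.

We prove the bounds for the unsmoothed minimizer, with constants strictly larger than $1/4$. The arguments use only which data each agent holds, and smoothing does not change this. Since the family is finite, one sufficiently small $\zeta$ gives the stated results.

## Appendix B. PROOFS OF THEOREMS 5 AND 8

### B.1 From contractions to costs

**Lemma 11.** Let $X$ and $Y$ be orthogonal subspaces of $\mathbb R^d$. Let $Z\subset X$ be finite, and let $T:Z\to Y$ be $\rho$-Lipschitz. There is a function $F$ with curvature in $[1,\kappa]$ such that

$$\nabla F\Big(\frac{z+Tz}2\Big)=\frac{\sqrt\kappa}2(z-Tz)\qquad\forall z\in Z.$$

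*Proof.* We use the interpolation theorem of Taylor et al. (2017). It states that finitely many triples $(x_z,g_z,G_z)$ are the points, gradients and values of a convex function with $\ell$-Lipschitz gradient if and only if

$$G_{z'}-G_z-\langle g_z,x_{z'}-x_z\rangle\ge\frac{\|g_{z'}-g_z\|^2}{2\ell}\qquad\forall z,z'. \tag{12}$$

Put $\alpha=(\sqrt\kappa-1)/2$, $\beta=(\sqrt\kappa+1)/2$ and $\ell=4\alpha\beta=\kappa-1$. Take

$$x_z=\frac{z+Tz}2,\qquad g_z=\alpha z-\beta Tz,\qquad G_z=\frac{\alpha\|z\|^2-\beta\|Tz\|^2}4.$$

Write $a=\|z'-z\|^2$ and $b=\|Tz'-Tz\|^2$. By orthogonality, (12) reads

$$\frac{\alpha a-\beta b}4\ge\frac{\alpha^2a+\beta^2b}{8\alpha\beta}.$$

Since $2\beta-1=2\alpha+1$, this is equivalent to $\alpha^2a\ge\beta^2b$. That holds because $\rho=\alpha/\beta$. Adding $\frac12\|x\|^2$ to the interpolating function gives $F$. ∎

### B.2 Pointer chasing

Let $a_1,\dots,a_k:[n]\to[n]$ be independent uniformly random tables. Alice holds those with odd index, and Bob those with even index. Put $v_0=1$ and $v_j=a_j(v_{j-1})$.

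The next lemma adapts the standard argument (Nisan and Wigderson, 1993; Yehudayoff, 2020) to simultaneous messages.

**Lemma 12.** Suppose the transcript of a deterministic protocol takes at most $\exp(h)$ values. For $t<k$, any guess of $v_{t+1}$ computed from the first $t$ rounds is correct with probability at most

$$\frac1n+t\sqrt{\frac{h+k\ln n}{2n}}.$$

*Proof.* Let $H_t$ consist of the messages of the first $t$ rounds together with $v_1,\dots,v_t$. Each value of $H_t$ imposes separate conditions on the two inputs. The inputs are therefore independent given $H_t$.

Let $\epsilon_t$ be the expected total variation distance between the law of $v_{t+1}$ given $H_t$ and the uniform law. Then $\epsilon_0=0$.

For $t\ge1$, suppose Alice holds $a_t$; the other case is symmetric. Let $H'$ consist of $H_{t-1}$ and Bob's message in round $t$. Let $D(H',u)\in[0,1]$ be the total variation distance between the law of $a_{t+1}(u)$ given $H'$ and the uniform law.

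Given $H'$, Bob's input is independent of the pair formed by $v_t$ and Alice's message in round $t$. Hence $\epsilon_t=\mathbb E\,D(H',v_t)$. Moreover, $v_t$ has the same law given $H'$ as given $H_{t-1}$. Therefore

$$\epsilon_t\le\epsilon_{t-1}+\frac1n\sum_u\mathbb E\,D(H',u)\le\epsilon_{t-1}+\sqrt{\frac1{2n}\sum_u\mathrm I(a_{t+1}(u);H')},$$

where the second step uses the inequalities of Pinsker and Jensen. By (3), the last sum is at most $h+k\ln n$. A guess succeeds with probability at most $1/n+\epsilon_t$, and the claim follows by induction. ∎

### B.3 Proof of Theorem 5

*Parameters.* Put $\sigma=\rho^{1+\eta}$ and $\delta=\eta(1-\rho)/12$. Let $m$ be the smallest positive even integer with $\sigma^m\le\delta$, and put $k=r+1+m$. Let $n$ be a sufficiently large absolute power of $kB$.

With $D=\lceil4\delta^{-2}\ln n\rceil$, there are unit vectors $w_1,\dots,w_n\in\mathbb R^D$ such that $|\langle w_u,w_{u'}\rangle|\le\delta$ for $u\ne u'$. Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Their mutual distances lie between $\sqrt2(1-\delta)$ and $\sqrt2(1+\delta)$.

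Since $1-\rho\ge\kappa^{-1/2}$, we have $m=O(\sqrt\kappa\ln(\kappa/\eta))$ and $D=O(\eta^{-2}\kappa\ln(\kappa B/\eta))$. By (4), $\mathbb R^d$ contains $m$ orthogonal blocks of dimension $D$. We index them by residues modulo $m$.

*Encoding.* For $u\in[n]^k$, let $z(u)$ have blocks

$$z_b(u)=\sum_{j\in[k],\ j\equiv b}\sigma^jw_{u_j}.$$

Suppose $j$ is the first index congruent to $b$ at which $u$ and $u'$ differ. The later terms contribute at most $\sqrt2\sigma^j(1+\delta)\delta/(1-\delta)$ to the difference. As $\delta\le1/12$,

$$\sqrt2\,\sigma^j(1-3\delta)\le\|z_b(u)-z_b(u')\|\le\sqrt2\,\sigma^j(1+3\delta). \tag{13}$$

Define $u^+$ by $u_j^+=a_j(u_{j-1})$, with $u_0:=1$. In the residue class $b+1$, the sequences $u^+$ and $u'^+$ agree before index $j+1$. They agree on that whole class if $u$ and $u'$ agree on class $b$. Furthermore,

$$\sigma\frac{1+3\delta}{1-3\delta}\le\sigma(1+8\delta)\le\sigma\rho^{-\eta}=\rho.$$

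Thus (13) gives, for every $b$,

$$\|z_{b+1}(u^+)-z_{b+1}(u'^+)\|\le\rho\,\|z_b(u)-z_b(u')\|. \tag{14}$$

*Costs.* Let $z_{\rm ev}$ and $z_{\rm od}$ be the parts of $z$ in the even and odd blocks. Since $m$ is even, (14) shows that the maps

$$T_A:z_{\rm ev}(u)\mapsto z_{\rm od}(u^+),\qquad T_B:z_{\rm od}(u)\mapsto z_{\rm ev}(u^+)$$

are well defined and $\rho$-Lipschitz. The first depends only on Alice's tables, and the second only on Bob's.

Lemma 11 yields costs $F_A$ and $F_B$; fix one choice for each map. Give $F_A$ to half of the agents and $F_B$ to the others.

The sequence $v=(v_1,\dots,v_k)$ satisfies $v^+=v$. With $p=z_{\rm ev}(v)$ and $q=z_{\rm od}(v)$, we get $T_Ap=q$ and $T_Bq=p$. At $(p+q)/2$ the two gradients are therefore $\pm\frac{\sqrt\kappa}2(p-q)$, and they cancel. Writing $S^2=\sum_{j=1}^m\sigma^{2j}$, we obtain

$$x^*=\frac{z(v)}2\ne0,\qquad R=\sqrt2\,\|x^*\|\le\frac S{\sqrt2(1-\delta)}<0.8\,S. \tag{15}$$

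*Decoding.* Each residue class contains exactly one index $j\in\{r+2,\dots,k\}$, and this is the last index of the class. For the corresponding block $b$, choose a vector $z_b(u)$ nearest to block $b$ of $2\widehat x$, and guess $v_j=u_j$.

Let the designated agent broadcast these $m$ guesses in round $r+1$, and let all later rounds be empty. Alice and Bob can simulate this protocol. By Lemma 12, the probability that some guess is correct is at most

$$\frac kn+k^2\sqrt{\frac{B+2k\ln n}{2n}}\le\frac14.$$

By (13), distinct possible values of $z_b$ are at distance at least $\sigma^j$. A wrong guess thus forces block $b$ of $2\widehat x-2x^*$ to have norm at least $\sigma^j/2$. If all the guesses are wrong, (15) gives

$$\|\widehat x-x^*\|\ge\tfrac14\sigma^{r+1}S>0.3\,\sigma^{r+1}R.$$

Appendix A completes the proof. ∎

### B.4 Proof of Theorem 8

Call the two agents Alice and Bob, and let $F_A,F_B$ be the smoothed costs above. Put $f_0=\frac12\|\cdot\|^2$. Give the two agents the costs

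$$f_0+\tfrac N2(F_A-f_0),\qquad f_0+\tfrac N2(F_B-f_0),$$

and give $f_0$ to every other agent. All costs are strongly convex, and $\overline f=(F_A+F_B)/2$.

Define the level of a transmission by Alice or Bob as the length of the longest alternating chain ending in it. All other agents have known costs. Hence a transmission by Alice is determined by her cost, the seed, and the transmissions by Bob that precede it. These have smaller levels. The same holds with the roles exchanged.

Sending all transmissions of level $t$ in round $t$ therefore defines an $(r,B)$-protocol for two agents. At its end, at least one of them can compute the output. Thm. 5 with $N=2$, together with $R\ge\|x^*\|$, gives (8). ∎

## Appendix C. PROOFS OF THEOREM 9 AND COROLLARY 10

### C.1 Parameters and links

Put

$$\theta=\frac5{\sqrt\kappa}\le\frac12,\quad\sigma=1-\theta,\quad\tau^2=\frac\theta4,\quad\lambda=\frac{\tau^2}{1+\tau^2},\quad\nu=\frac{\theta^2}{4\sigma}.$$

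Let $n$ be a sufficiently large absolute power of $NB$. In dimension $D=O(\tau^{-2}\ln n)$ there are unit vectors $w_1,\dots,w_n$ such that

$$|\langle w_u,w_{u'}\rangle|\le\tau/2\qquad\text{for }u\ne u', \tag{16}$$

$$\sum_{u\in U}\langle w_u,x\rangle^2\le2\|x\|^2\qquad\text{for all }x\text{ and all }|U|\le4/\tau^2+1. \tag{17}$$

Normalized random sign vectors satisfy each property with probability greater than $1/2$. For (16) this is Hoeffding's inequality. For (17) it is the restricted isometry theorem (Baraniuk et al., 2008): when $D\ge Cs\ln n$, with high probability every $s$ of these vectors form a matrix of norm at most $\sqrt2$.

By (9), $\mathbb R^d$ contains orthogonal blocks $x_0,\dots,x_k\in\mathbb R^D$.

For a pair $e=(u,u')\in[n]^2$, let $P_e$ be the orthogonal projection of $\mathbb R^{2D}$ onto the plane spanned by $(w_u,0)$ and $(0,w_{u'})$.

**Lemma 13.** There is a function $\phi_e:\mathbb R^{2D}\to\mathbb R$, with curvature in $[0,1]$, such that:

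(i) $\phi_e(y)=\frac\lambda2\|y\|^2$ whenever $\|P_ey\|\le\tau\|y\|$;

(ii) $\nabla\phi_e(sw_u,\sigma sw_{u'})=\frac{\theta s}4(w_u,-w_{u'})$ for all $s>0$.

*Proof.* Put $b=(w_u,-w_{u'})/\sqrt2$ and define

$$\|y\|_e=\max\{\langle g,y\rangle:\|g\|\le1,\ \|P_eg\|\le\tau\},\qquad \Phi(y)=\tfrac12\max\{\tau\|y\|_e,\ |\langle b,y\rangle|\}^2.$$

The function $\Phi$ is convex. Let $\phi_e(y)=\min_z\{\Phi(z)+\frac12\|y-z\|^2\}$ be its Moreau envelope, which has curvature in $[0,1]$. If $y-z\in\partial\Phi(z)$, then $z$ attains the minimum and $\nabla\phi_e(y)=y-z$.

For (i), the case $y=0$ is trivial. Otherwise take $z=y/(1+\tau^2)$. The vector $g=z/\|z\|$ is feasible in the definition of $\|\cdot\|_e$, and $|\langle b,z\rangle|\le\tau\|z\|$. Hence $\Phi(z)=\frac{\tau^2}2\|z\|^2$, and the convex minorant $\frac{\tau^2}2\langle g,\cdot\rangle^2$ touches $\Phi$ at $z$. Its gradient there is $\tau^2z=y-z$. Substituting $z$ gives (i).

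For (ii), let $y=(sw_u,\sigma sw_{u'})$ and $z=y-\frac12\langle b,y\rangle b$. Then $P_ez=z$ and $\|z\|\le\|y\|\le\sqrt2s$. Consequently

$$\tau\|z\|_e\le\tau^2\|z\|\le\frac{\theta s}{2\sqrt2}=\langle b,z\rangle.$$

So the minorant $\frac12\langle b,\cdot\rangle^2$ touches $\Phi$ at $z$. Its gradient there is $\langle b,z\rangle b=y-z=\frac{\theta s}4(w_u,-w_{u'})$. ∎

Put $\psi_e=\phi_e-\frac\lambda2\|\cdot\|^2$. This function has curvature in $[-\tau^2,1]$ and vanishes on the cone in (i).

### C.2 The random instance

Form $k$ groups of $m=\lfloor N/k\rfloor$ agents. By (9), $m\ge256/\theta^2$.

Put $v_0=1$, draw $v_1,\dots,v_k$ independently and uniformly from $[n]$, and let $e_j=(v_{j-1},v_j)$.

Each agent $i$ in a group independently draws a set of *decoys*. This set contains each element of $[n]^2$ independently with probability $p=n^{-3/2}$. We call its law the *null law*. If $i$ is in group $j$, its input $S_i$ is its decoy set with $e_j$ added.

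Define the public function

$$f_0(x)=\frac\lambda2\sum_{j=1}^k\big(\|x_{j-1}\|^2+\|x_j\|^2\big)+\frac\nu2\|x\|^2+\frac\theta8\|x_k\|^2-\frac\theta{4\sigma}\langle w_1,x_0\rangle.$$

An agent $i$ in group $j$ receives the cost

$$f_i(x)=\frac8{\theta^2}\Big[f_0(x)+\frac Nm\sum_{e\in S_i}\psi_e(x_{j-1},x_j)\Big]. \tag{18}$$

Agents outside the groups receive $8f_0/\theta^2$.

Count the decoys of a group with multiplicity. Call the instance *regular* if the following hold in every group $j$:

- No index is the first entry of three decoys, and no index is the second entry of three decoys.
- No decoy has first entry $v_{j-1}$ or second entry $v_j$.

By a union bound, regularity fails with probability at most

$$2kn(mnp)^3+2kmnp\le4N^3/\sqrt n. \tag{19}$$

On a regular instance $\overline f=8(F+E)/\theta^2$, where

$$F=f_0+\sum_{j=1}^k\psi_{e_j}(x_{j-1},x_j),\qquad E=\frac1m\sum_{j=1}^k\ \sum_{e\text{ decoy of group }j}\psi_e(x_{j-1},x_j).$$

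*Curvature.* In $F$, each $\psi_{e_j}$ combines with the corresponding $\lambda$-term of $f_0$ to give $\phi_{e_j}$. Each block occurs in at most two links. Hence $F$ has curvature in $[\theta^2/4,\ 9/4]$.

To bound $E$, fix $y=(x,x')\ne0$. By (17), at most $4/\tau^2$ indices $u$ satisfy $|\langle w_u,x\rangle|\ge\tau\|y\|/\sqrt2$. The same holds for $x'$. If neither entry of $e$ is exceptional in this sense, then $\psi_e$ vanishes near $y$.

By regularity, all but $16/\tau^2$ of the decoy terms of a group therefore vanish near $y$. Their sum locally has curvature in $[-16,\ 16/\tau^2]$. These bounds hold along every segment that avoids the origin, and by continuity along all segments. Thus $E$ has curvature in

$$\Big[-\frac{32}m,\ \frac{32}{m\tau^2}\Big]\subset\Big[-\frac{\theta^2}8,\ \frac14\Big].$$

It follows that $\overline f$ has curvature in $[1,\ 20/\theta^2]\subset[1,\kappa]$. The same count, with $N/m\le2k$, bounds the curvature of each $f_i$ in absolute value by $Ck\kappa^{3/2}$.

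*Minimizer.* Let $x^*$ have blocks $x_j^*=\sigma^jw_{v_j}$, and zero in any unused coordinates. By regularity and (16), $E$ vanishes near $x^*$. By Lemma 13(ii), block $j$ of $\nabla F(x^*)$ equals

$$\Big(\frac\theta4-\frac\theta{4\sigma}+\nu\Big)\sigma^jw_{v_j}=0.$$

For $j=0$ and $j=k$, the last two terms of $f_0$ supply the contribution of the missing link. So $x^*$ is the minimizer.

### C.3 One link per round

We now show that the agents cannot find the chain ahead of time. The problem combines features of the hide-and-seek problem of Shamir (2014) and the hidden pointer chasing of Assadi et al. (2019a).

**Lemma 14.** Consider a deterministic protocol with $T<k$ rounds, whose transcript takes at most $\exp(h)$ values. Suppose one guess for each of $v_{T+1},\dots,v_k$ is computed from the transcript. The probability that some guess is correct is at most

$$\frac{3k}n+\frac{48\,TN^3h}{\sqrt n}.$$

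*Proof.* Let $\mathbb P_t$ be the law under which $v$ is drawn as before, but $e_j$ is added only in the groups $j\le t$. The true law is $\mathbb P=\mathbb P_k$. Let $\Pi_t$ be the transcript of the first $t$ rounds, and $M_{i,t}$ the message of agent $i$ in round $t$.

A value of $\Pi_t$ occurs exactly when each input $S_i$ lies in a certain set $\mathcal R_{i,t}$. This set is determined by $(\Pi_{t-1},M_{i,t})$. Define

$$\Lambda_{i,t}(e)=\frac1p\Pr_{\rm null}\big(e\in S_i\mid S_i\in\mathcal R_{i,t}\big).$$

Adding $e$ to a null set has the same effect as conditioning on $e\in S_i$. By Bayes' rule, it multiplies the probability of $\mathcal R_{i,t}$ by $\Lambda_{i,t}(e)$.

Let $G_t$ be the event that $\Lambda_{i,t}(e_j)\le1+1/N$ for every $j>t$ and every agent $i$ in group $j$. The event $G_0$ is certain.

Fix $t\ge1$ and an agent $i$ in a group $j>t$, and write $\Lambda=\Lambda_{i,t}$. The inputs are independent given $v$. Hence the law of $(v,\Pi_{t-1},M_{i,t})$ under $\mathbb P$ has density

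$$\Lambda(e_j)\prod_{j'\ge t}\ \prod_{\substack{i'\text{ in group }j'\\ i'\ne i}}\Lambda_{i',t-1}(e_{j'})$$

with respect to its law under $\mathbb P_{t-1}$. On $G_{t-1}$ this density is at most $3\Lambda(e_j)$.

Under $\mathbb P_{t-1}$, the inputs involve only $v_0,\dots,v_{t-1}$. Since $j-1\ge t$, the pair $e_j$ is uniform on $[n]^2$ and independent of the inputs. Therefore

$$\mathbb P\big(G_{t-1},\ \Lambda(e_j)>1+\tfrac1N\big)\le\frac3{n^2}\,\mathbb E_{t-1}\sum_e\Lambda(e)\,\mathbf 1\{\Lambda(e)>1+\tfrac1N\}. \tag{20}$$

Under $\mathbb P_{t-1}$, the input $S_i$ has the null law and is independent of the other inputs. Thus $p\Lambda(e)$ is the conditional probability that $e\in S_i$ given $(\Pi_{t-1},M_{i,t})$. By (3),

$$\mathbb E_{t-1}\sum_e\mathrm{KL}\big(\mathrm{Ber}(p\Lambda(e))\,\big\|\,\mathrm{Ber}(p)\big)\le h.$$

By the Hellinger lower bound on KL, each summand is at least $p(\sqrt{\Lambda(e)}-1)^2$. If $\Lambda(e)>1+1/N$, then $1-\Lambda(e)^{-1/2}\ge1/(4N)$, so the summand is at least $p\Lambda(e)/(16N^2)$.

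Hence (20) is at most $48N^2h/(pn^2)=48N^2h/\sqrt n$. Summing over agents and rounds, $G_T$ fails with probability at most $48TN^3h/\sqrt n$.

On $G_T$, the same product formula shows that the law of $(v,\Pi_T)$ under $\mathbb P$ has density at most $3$ with respect to its law under $\mathbb P_T$. Under $\mathbb P_T$, each $v_j$ with $j>T$ is uniform and independent of $\Pi_T$. This gives the term $3k/n$. ∎

### C.4 Proof of Theorem 9

For $j=r+2,\dots,k$, guess $v_j$ by choosing a vector $w_u$ nearest to $\sigma^{-j}\widehat x_j$. Broadcast these guesses in round $r+1$.

Apply Lemma 14 with $T=r+1$ and $h=B+k\ln n$, and recall (19). Since $k\le N$, our choice of $n$ ensures that, with probability at least $3/4$, the instance is regular and all guesses are wrong.

By (16), distinct vectors $w_u$ are at distance greater than $1$. A wrong guess therefore gives $\|\widehat x_j-x_j^*\|\ge\sigma^j/2$. Using $\|x^*\|^2\le1/(1-\sigma^2)$ and $\sigma^{2\sqrt\kappa}\le\exp(-10)$, we obtain

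$$\|\widehat x-x^*\|^2\ge\frac{\sigma^{2(r+2)}}4\cdot\frac{1-\sigma^{2\sqrt\kappa}}{1-\sigma^2}\ge\big(0.49\,\sigma^{r+2}\|x^*\|\big)^2.$$

Appendix A completes the proof. ∎

### C.5 Proof of Corollary 10

Suppose $r\le\frac1{100}\sqrt\kappa\ln(1/\varepsilon)$. Then $k=O(\sqrt\kappa\ln(1/\varepsilon))$, so (9) holds. Since $1-\theta\ge\exp(-2\theta)$, the relative error in (10) is at least

$$\tfrac14\exp(-20/\sqrt\kappa)\,\varepsilon^{1/10}>\varepsilon$$

for $\kappa\ge1000$ and $\varepsilon\le1/10$. This contradicts the assumed success probability. For (11), take $\varepsilon=1/10$ and $\kappa=c\,d/\ln(NB)$. ∎
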